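# NEARLY NORMAL PROJECTIONS: SHARP BOUNDS FOR JOINT NORMALITY, PROJECTION DEPTH AND THE PROJECTION MEDIAN

Claude

*Autonomous unpublished manuscript*

A distribution on $\mathbb R^d$ is normal if all of its one-dimensional projections are. The quantitative form of this principle is determined here. Suppose that every projection is within Kolmogorov distance $\varepsilon$ of some normal law, whose parameters may depend on the direction in any way. No moments are assumed. For $d\ge2$ and $\varepsilon$ below an absolute constant, the largest possible halfspace distance from the normal family is, up to absolute constant factors, the smaller of 1 and
$$\omega=\varepsilon\log d+\varepsilon\log(1/\varepsilon)\,\log\min\{d,\log(1/\varepsilon)\}.$$
Thus, as $\varepsilon\to0$, nearly normal projections force joint near normality if and only if $\varepsilon\log d\to0$. If the $k$-dimensional projections, $k\ge2$, are within halfspace distance $\varepsilon$ of normal laws, the exact order is $\min\{1,\varepsilon\log d/\log k\}$.

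Under the one-dimensional assumption, the largest possible logarithmic discrepancy between the (Med, MAD) projection depth and the closest normal depth has exact order $\omega$. The projection median behaves differently. Its largest possible outlyingness has exact order $\varepsilon\sqrt{\log(1/\varepsilon)}$ in every dimension $d\ge2$.

*Key words and phrases.* Projection pursuit, projection depth, multivariate median, Cramér–Wold theorem, stability of characterizations.

## 1. Introduction

Projection methods replace one multivariate problem by many univariate ones. Projection pursuit looks for the least normal view of a distribution and stops when all views look normal [Huber (1985), Friedman (1987)]. Tests of multivariate normality maximize a univariate statistic over directions [Malkovich and Afifi (1973)]. Projection depth fits a location and a scale in each direction, and assembles the fits into an ordering of points and a median [Zuo (2003)]. At the normal model, these methods rest on a consequence of Cramér and Wold (1936): a distribution with normal projections is normal.

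Projections are seldom more than nearly normal, and then the usual proof fails. It builds a mean vector and a covariance matrix from the means and variances of the projections, and a nearly normal law need have neither. The median and the median absolute deviation (MAD) always exist, but nothing makes the first linear or the square of the second quadratic in the direction.

The theory of projection estimators mostly avoids this difficulty by assuming a center or a nearby model. Zuo (2003) assumes $\mu$-symmetry for the $\sqrt n$ consistency of the projection median. The bias bounds of Maronna, Stahel and Yohai (1992), Adrover and Yohai (2002) and Zuo, Cui and Young (2004) mainly start from a symmetric model. This paper asks what the univariate views imply by themselves.

Let every projection be within a small $\varepsilon$ of a normal law, and put $L=\log(1/\varepsilon)$. The worst-case distance from the multivariate normal family turns out to have four regimes.

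| Dimension | Exact order |
|---|---|
| $2\le d\le L$ | $\varepsilon L\log d$ |
| $L\le d\le L^L$ | $\varepsilon L\log L$ |
| $L^L\le d\le e^{1/\varepsilon}$ | $\varepsilon\log d$ |
| $d\ge e^{1/\varepsilon}$ | $1$ |

We know of no earlier bounds for this quantity. Shao and Zhou (2010) study exact characterizations of normality by projections. Quantitative Cramér–Wold theorems, such as Bobkov and Götze (2024) and arXiv:2612.32456, compare two *given* laws whose projections are close. Here the second law has to be found.

The closest results lie in Banach space theory. An approximate parallelogram law makes a $d$-dimensional norm Euclidean at a cost logarithmic in $d$; see Kwapień (1972), Passer (2015) and, for quadratic approximation of functions, Brudnyi and Kalton (2000). That argument can be combined with the truncation estimates familiar from robust covariance estimation [Diakonikolas et al. (2019)]. The result is the bound $\varepsilon L\log d$ of Lemma A.3. The main work below is to show that this product is attained for $d\le L$ but gives way to a sum for large $d$.

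Three further ideas are borrowed. The exhaustion argument in Lemma A.5 is due to Nikishin (1970). The dimension-free bound for the median is in the spirit of Kalton (1978) and of the duality between notions of center in Hopkins, Li and Zhang (2020). The test function and the extremal laws use polynomial moment matching, as in Diakonikolas, Kane and Stewart (2017) and Wu and Yang (2020).

Section 2 gives the sharp bounds for joint normality and for projection depth. Section 3 treats the projection median and sample versions. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2. Normal projections and projection depth

Throughout, $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The absolute constant $\varepsilon_0>0$ is sufficiently small, and $L=\log(1/\varepsilon)$.

### 2.1. Definitions and examples

Let $X$ have distribution $F$ on $\mathbb R^d$. Write $F_u$ for the law of $u'X$ and $F_A$ for the law of $AX$. The *halfspace distance* is
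$$\rho(F,G)=\sup\{|F(H)-G(H)|:H\text{ a closed halfspace}\}.$$
On the line this is the Kolmogorov distance. Define
$$D(F)=\inf_N\rho(F,N),\qquad D_k(F)=\sup_A D(F_A),$$
where $N$ ranges over the nonsingular normal laws and $A$ over the $k\times d$ matrices of rank $k$. These quantities are affine invariant, and $D_1\le D_2\le\dots\le D_d=D$. The projection pursuit index $D_1$ allows a different fit in each direction. The distance $D$ requires one fit for all directions.

Let $\mu$ be the median, taken as the midpoint of the median interval, and let $\sigma=\mathrm{MAD}/\Phi^{-1}(3/4)$. Put $\mu_u=\mu(F_u)$ and $\sigma_u=\sigma(F_u)$. As in Zuo (2003), the outlyingness and projection depth are
$$O(x,F)=\sup_{u\ne0}\frac{|u'x-\mu_u|}{\sigma_u},\qquad PD(x,F)=\frac1{1+O(x,F)}.$$
With this normalization of the MAD, $O(\cdot,N)$ is the Mahalanobis distance when $N$ is normal. The discrepancy between the depth of $F$ and the closest normal depth is
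$$B(F)=\inf_N\sup_x\Big|\log\frac{PD(x,F)}{PD(x,N)}\Big|.$$
Finally, for $d\ge2$ put
$$\omega_1(\varepsilon,d)=\varepsilon\log d+\varepsilon L\log\min\{d,L\},\qquad \omega_k(\varepsilon,d)=\frac{\varepsilon\log d}{\log k}\quad(2\le k\le d).$$

The following two examples are extremal. Their properties are verified in the Appendix.

**EXAMPLE 2.1.** Let $X$ have independent coordinates with characteristic function $\exp(-|t|^\alpha)$, where $\alpha=2-\delta$ and $0<\delta\le1/2$. This law is $\alpha$-symmetric, as in Remark 3.2 of Zuo (2003). Every $F_u$ is within $C\delta$ of a normal law in total variation. Yet the depth regions are $\ell_{\alpha/(\alpha-1)}$ balls, and $B(F)\ge(\delta/8)\log d$.

**EXAMPLE 2.2.** Let $\varepsilon\le\varepsilon_0$, $2\le m\le L/4$ and $\delta=\varepsilon\lfloor L/8\rfloor$. For a unit vector $u\in\mathbb R^m$ put $H(u)=\sum_ju_j^2\log(1/u_j^2)$. There is a centrally symmetric $F$ on $\mathbb R^m$ such that every $F_u$, $|u|=1$, is within $C\varepsilon$ of
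$$N\big(0,\,1+\delta H(u)\big)$$
in total variation. The variance is 1 along the axes and $1+\delta\log m$ along the diagonals, which no covariance matrix can reproduce.

### 2.2. Distance from the normal family

**THEOREM 2.1.** *Let $0<\varepsilon\le\varepsilon_0$, $d\ge2$ and $1\le k\le d$. Then, over all distributions $F$ on $\mathbb R^d$,*
$$\sup\{D(F):D_k(F)\le\varepsilon\}\asymp\min\{1,\omega_k(\varepsilon,d)\}.$$
*For $k=1$ the lower bound is attained by centrally symmetric distributions whose projections are within $\varepsilon$ of normal laws in total variation.*

**REMARK 2.1.** (i) Let $\varepsilon_n\to0$. The condition $D_1(F_n)\le\varepsilon_n$ in dimension $d_n$ forces $D(F_n)\to0$ if and only if $\varepsilon_n\log d_n\to0$.

(ii) The order for $k=1$ is the same whether the univariate fits are measured in Kolmogorov distance or in total variation.

(iii) Two-dimensional views remove the term containing $L$, but not the factor $\log d$. A bound $C\varepsilon$ valid for all small $\varepsilon$ requires views of dimension at least a fixed power of $d$.

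### 2.3. Projection depth functions and contours

The next result does not require $\omega_k$ to be small.

**THEOREM 2.2.** *Let $0<\varepsilon\le\varepsilon_0$, $d\ge2$, $1\le k\le d$ and $\omega_k=\omega_k(\varepsilon,d)$.*

(i) *If $D_k(F)\le\varepsilon$, there are $\theta\in\mathbb R^d$ and a positive definite $\Sigma$ such that, for all $u\ne0$,*
$$\Big|\log\frac{\sigma_u^2}{u'\Sigma u}\Big|\le C\omega_k,\qquad |\mu_u-u'\theta|\le(e^{C\omega_k}-1)\sigma_u .$$

(ii) $\sup\{B(F):D_k(F)\le\varepsilon\}\asymp\omega_k$.

**REMARK 2.2.** Zuo (2003, Example 2.1) showed that the depth contours of a normal law are ellipsoids. Part (ii) is the sharp stable version of that fact. It controls the relative error, so it also covers the outer contours used in outlier detection. For $k=1$ and $d\ge L^L$, the worst-case distortion lies between $d^{c\varepsilon}$ and $d^{C\varepsilon}$.

## 3. Projection medians

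A *projection median* $PM(F)$ is any minimizer of $O(\cdot,F)$ [Tyler (1994), Zuo (2003)]. For the distributions below a minimizer exists, since $O(\cdot,F)$ is lower semicontinuous and tends to infinity with $|x|$.

### 3.1. Maximal depth

The minimal outlyingness is zero exactly when $F$ is $\mu$-symmetric. Nearly normal projections give approximate $\mu$-symmetry with no loss from the dimension.

**THEOREM 3.1.** *Let $0<\varepsilon\le\varepsilon_0$ and $d\ge2$. Then*
$$\sup\Big\{\min_xO(x,F):D_1(F)\le\varepsilon\Big\}\asymp\varepsilon\sqrt{\log(1/\varepsilon)}.$$

**REMARK 3.1.** The dependence on $d$ in Section 2 therefore comes from the scale alone. A distribution with nearly normal projections always has a point of depth nearly 1, even when it is far from every normal law.

### 3.2. Sample behavior

Let $\hat F_n$ be the empirical distribution of $n$ independent observations from $F$. For $t>0$ put $\zeta=C_0\sqrt{(d+t)/n}$. With a suitable absolute $C_0$, the event
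$$\mathcal E=\{\rho(\hat F_n,F)\le\zeta\}$$
has probability at least $1-e^{-t}$. This follows from the Vapnik–Chervonenkis and bounded difference inequalities [Devroye and Lugosi (2001)].

**THEOREM 3.2.** *Let $d\ge2$. The following hold on $\mathcal E$.*

(i) *Let $D_1(F)\le\varepsilon\le\varepsilon_0$. Let $G$ be the empirical distribution after at most $\eta n$ observations are replaced arbitrarily, where $\zeta+\eta\le\varepsilon_0$. Then*
$$\sup_{u\ne0}\frac{|u'(PM(G)-PM(F))|}{\sigma(F_u)}\le C\big(\varepsilon\sqrt L+\zeta+\eta\big).$$

(ii) *Let $2\zeta\le\varepsilon_0$. The test that rejects normality when $D_1(\hat F_n)>\zeta$ accepts if $F$ is a nonsingular normal law. It rejects if $D(F)>C\omega_1(2\zeta,d)$.*

## 4. Concluding remarks

The results identify, up to absolute constants, how much joint normality is certified by nearly normal views of any given dimension. They also separate the two ingredients of projection depth. The directional medians fit together with an error independent of the dimension, while the directional scales can drift apart logarithmically.

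The constants have not been optimized, and those produced by the proofs are too large for numerical use. Computation of the indices $D_k$ is not addressed. The sharp bounds for elliptical families with heavier tails remain open.

## APPENDIX: PROOFS AND AUXILIARY LEMMAS

Below, $Z,Z_1,Z_2,\dots$ are independent standard normal variables and $\xi_1,\xi_2,\dots$ are independent random signs, all independent of $X$. We put $c_l=\binom{2l}l4^{-l}$. Thus $\sum_lc_ly^l=(1-y)^{-1/2}$, the $c_l$ decrease, and $c_l\ge1/(2l+1)$.

**LEMMA A.1.** *There is $c_0>0$ such that the following hold.*

(i) *If $G$ is univariate and $\rho(G,N(m,s^2))\le\beta\le c_0$, then $|\mu(G)-m|+|\sigma(G)-s|\le C\beta s$.*

(ii) $\rho(N(m,s^2),N(m_1,s_1^2))\le|m-m_1|/s+|\log(s_1/s)|$.

(iii) *If $|\mu_u-u'\theta|\le a\sigma_u$ and $|\log(\sigma_u/\sqrt{u'\Sigma u})|\le b$ for all $u\ne0$, then $B(F)\le b+\log(1+a)$.*

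(iv) $D(F)\ge c\min\{1,B(F)\}$.

**PROOF.** The bound on the median follows by inverting $\Phi$ near $1/2$. The law of the absolute deviation from the median is then within $C\beta$ of that of $s|Z|$, which bounds the MAD. This proves (i). Part (ii) holds because $\Phi'(t)$ and $|t|\Phi'(t)$ are at most 1.

For (iii), let $M=O(x,N(\theta,\Sigma))$. Then $O(x,F)\le e^bM+a$ and $M\le e^b(O(x,F)+a)$, which gives the claim. If $D(F)<c_0$, then (i) and (iii) give $B(F)\le CD(F)$. This proves (iv). □

**Setting for the upper bounds.** If $D_1(F)\le\varepsilon$, Lemma A.1 shows that each $F_u$ is within $C\varepsilon$ of $N(\mu_u,\sigma_u^2)$. Multiplying $\varepsilon$ by $C$ multiplies the asserted bounds by at most $C$. So we may assume that
$$\rho\big(F_u,N(\mu_u,\sigma_u^2)\big)\le\varepsilon\qquad\text{for all }u\ne0.$$

Let $\mathcal A$ be the $(d+1)$-dimensional space of affine functions on $\mathbb R^d$. We identify $f\in\mathcal A$ with the random variable $f(X)$ and put
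$$S(f)=\big(\mu(f)^2+\sigma(f)^2\big)^{1/2}.$$
The function $S$ is Borel, positive off the origin, and satisfies $S(\lambda f)=|\lambda|S(f)$. For continuous $\varphi$ of total variation $V(\varphi)$, integration by parts gives
$$|E\varphi(f)-E\varphi(\mu(f)+\sigma(f)Z)|\le\varepsilon V(\varphi).\tag{A.1}$$

Put $R=2\sqrt L$. If $S(f)\le1$, then $(\mu(f)+\sigma(f)Z)^2\le1+Z^2$. Both $P(1+Z^2>R^2)$ and $E(1+Z^2-R^2)_+$ are at most $\varepsilon$. Hence
$$P(|f|>R)\le3\varepsilon\qquad\text{if }S(f)\le1.\tag{A.2}$$
Now apply (A.1) to $\min\{z^2,R^2\}$. For $S(f)\le1$ and any event $\Omega$, we get
$$|Ef^21_\Omega-S(f)^2|\le9\varepsilon L+4L\,P(\Omega^c)+\int_R^\infty2t\,P(\Omega,|f|>t)\,dt.\tag{A.3}$$

Let $\gamma(n)$ be the least $\gamma$ such that every subspace of $\mathcal A$ of dimension at most $n$ carries a quadratic form $Q$ with
$$e^{-\gamma}S^2\le Q\le e^\gamma S^2.$$
We shall bound $\gamma(d+1)$. For an integer $b\ge2$, consider the condition
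$$e^{-\beta}\sum_{j=1}^bS(f_j)^2\le E\,S\Big(\sum_{j=1}^b\xi_jf_j\Big)^2\le e^{\beta}\sum_{j=1}^bS(f_j)^2\qquad\text{for all }f_j\in\mathcal A.\tag{A.4}$$
It holds with $\beta=2\gamma(b)$. The converse is Kwapień's argument.

**LEMMA A.2.** *Assume* (A.4).

(i) *If $f_j$ is placed at a leaf of depth $l_j$ in a finite $b$-ary tree, with at most one function at each leaf, then*$$\sum_je^{-\beta l_j}S(f_j)^2\le E\,S\Big(\sum_jZ_jf_j\Big)^2\le\sum_je^{\beta l_j}S(f_j)^2.$$

(ii) $\gamma(n)\le\beta\lceil2\log n/\log b\rceil$ *for $n\ge2$.*

**PROOF.** The partial sums attached to the children of a node are independent and symmetric. We may therefore multiply them by independent signs and apply (A.4) conditionally. Induction on the tree gives (i).

For (ii), put $l=\lceil2\log n/\log b\rceil$ and $\gamma=\beta l$, and fix a subspace of dimension at most $n$. Each $f$ in it imposes the closed convex constraint
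$$e^{-\gamma}S(f)^2\le Q(f)\le e^\gamma S(f)^2$$
on $Q$. A suitable finite set of these constraints defines a compact set. By Helly's theorem it suffices to satisfy any $n(n+1)/2+1\le n^2$ of them.

Suppose that the constraints for $f_1,\dots,f_{n^2}$ are incompatible. Farkas' lemma gives $a_j,b_j\ge0$ with
$$\sum a_jf_j\otimes f_j=\sum b_jf_j\otimes f_j,\qquad e^{-\gamma}\sum a_jS(f_j)^2>e^{\gamma}\sum b_jS(f_j)^2.$$
By the identity, $\sum Z_j\sqrt{a_j}f_j$ and $\sum Z_j\sqrt{b_j}f_j$ have the same law. Since $b^l\ge n^2$, the inequality contradicts (i). □

**LEMMA A.3.** *Condition* (A.4) *holds with $b=2$ and $\beta=C\varepsilon L$. Hence $\gamma(n)\le C\varepsilon L\log n$ for $n\ge2$.*

**PROOF.** Let $\Omega$ be the event that $|h|\le RS(h)$ for all four functions $h=f_1,f_2,f_1\pm f_2$. Then $P(\Omega^c)\le12\varepsilon$, and (A.3) gives
$$|Eh^21_\Omega-S(h)^2|\le57\varepsilon L\,S(h)^2$$
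for each of them. The form $h\mapsto Eh^21_\Omega$ obeys the parallelogram law. □

**LEMMA A.4.** *If $E\,S(\sum_jZ_jf_j)^2\le1$, then $P(\sum_jf_j^2\ge64L)\le9\varepsilon$.*

**PROOF.** Put $f=\sum Z_jf_j$. Given $X$, the variable $f(X)$ is centered normal with variance $\sum f_j(X)^2$. If this variance is at least $64L=16R^2$, then $|f(X)|>2R$ with conditional probability at least $0.6$. Also $P(S(f)>2)\le1/4$. Hence $|f(X)|>RS(f)$ with conditional probability at least $1/3$. By (A.2), the unconditional probability of this event is at most $3\varepsilon$. □

**LEMMA A.5.** *Let $\mathcal B\subset\{f\in\mathcal A:S(f)\le1\}$, $\tau\ge R$ and $p,\kappa,M>0$. Suppose that*
$$P(|f_j|>t_j\text{ for some }j)\le M\varepsilon$$
*for all finite families $f_j\in\mathcal B$, $t_j\ge\tau$ with $\sum_jt_j^{-p}\le1/\kappa$. Then there is an event $\Omega$ with $P(\Omega^c)\le M\varepsilon$ and*
$$P(\Omega,|f|>t)\le(M+3)\varepsilon\kappa t^{-p}\qquad\text{for all }f\in\mathcal B,\ t\ge\tau.$$

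**PROOF.** Call a Borel set bad if, for some $f\in\mathcal B$ and $t\ge\tau$, it lies in $\{|f|>t\}$ and has probability greater than $(M+3)\varepsilon\kappa t^{-p}$. Take a maximal disjoint family of bad sets. It is countable, and each member has probability at most $3\varepsilon$ by (A.2).

If the union had probability greater than $M\varepsilon$, some finite subfamily would have total probability in $(M\varepsilon,(M+3)\varepsilon]$. Its thresholds would satisfy $\sum t_j^{-p}\le1/\kappa$, contrary to the hypothesis. Let $\Omega$ be the complement of the union. The tail bound follows from maximality. □

The next two lemmas improve the threshold $64L$ in Lemma A.4 when the sum of squares has many degrees of freedom.

**LEMMA A.6.** *Let $r\ge1$ be an integer and $0\le a\le1/4$. There is a smooth even function $\varphi$ with $|\varphi|\le2$, $V(\varphi)\le3$ and $|\varphi''|\le Cr^2$ such that $h(v)=E\varphi(\sqrt vZ)$ satisfies:*

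(i) $h(v)\ge0$ *for all $v\ge0$;*

(ii) $h(v)\le|v-a|^{2r}$ *for $|v-a|\le1/8$;*

(iii) $h(v)\ge1/5$ *for $v\ge40r$.*

**PROOF.** Let $\pi_l(z)=e^{-z^2/2}(z^2/2)^l/l!$ be the Poisson probabilities with mean $z^2/2$. With $y=v/(1+v)$, a Gaussian integral gives
$$E\pi_l(\sqrt vZ)=c_ly^l\sqrt{1-y}.$$

Put $J=10r$, $A(y)=\sum_{l\ge J}c_ly^l$ and $y_0=a/(1+a)\le1/5$. On the complex disc $|y|\le1/2$ we have $|A|\le2^{1-J}$. By Cauchy's estimate, the $i$th Taylor coefficient of $A$ at $y_0$ is at most $2^{1-J}4^i$ in modulus.

Let $T(y)=\sum_{l<2r}t_ly^l$ be the Taylor polynomial of $A$ at $y_0$ of degree $2r-1$. Then
$$\sum_l|t_l|\le2^{1-J}\sum_{i<2r}5^i\le\tfrac12\,40^{-r},\qquad \sum_l\frac{|t_l|}{c_l}\le2r\,40^{-r}\le\frac1{20}.$$
Define
$$\varphi=\sum_{l\ge J}\pi_l-\sum_{l<2r}\frac{t_l}{c_l}\pi_l,\qquad\text{so that}\qquad h(v)=\sqrt{1-y}\,\big(A(y)-T(y)\big).$$

The first sum in $\varphi$ increases from 0 to 1 with $|z|$, and $V(\pi_l)\le4$. This gives the bounds on $|\varphi|$ and $V(\varphi)$. The identities $\pi_l'=z(\pi_{l-1}-\pi_l)$ and $z^2\pi_l=2(l+1)\pi_{l+1}$ give $|\pi_l''|\le C(l+1)$. Since the first sum equals $1-\sum_{l<J}\pi_l$, we obtain $|\varphi''|\le Cr^2$.

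Part (i) follows from Taylor's theorem, because $A^{(2r)}\ge0$ on $[0,1)$. For (ii), use $|y-y_0|\le|v-a|$ to get
$$h(v)\le2^{1-J}\sum_{i\ge2r}(4|v-a|)^i\le|v-a|^{2r}.$$
For (iii), suppose that $v\ge4J$ and $|Z|\ge1$. The Poisson mean $vZ^2/2$ is then at least $2J\ge20$. By Chebyshev's inequality, the first sum in $\varphi(\sqrt vZ)$ is at least $4/5$. Hence $h(v)\ge\frac45P(|Z|\ge1)-\frac1{20}\ge\frac15$. □

For the next two lemmas, fix a subspace $U\subset\mathcal A$ that contains the constants and has dimension $n\le e^{L^2}+2$. By Lemma A.3 it carries a Euclidean norm $\|\cdot\|$ with
$$(1-\eta)\|f\|\le S(f)\le\|f\|,\qquad\eta=C\varepsilon L^3.$$
Let $f\perp1$ and $\|f\|=1$. Then $\|f+1\|^2=\|f-1\|^2\le5$, while $S(f+1)^2-S(f-1)^2=4\mu(f)$. By homogeneity,
$$|\mu(f)|\le3\eta\|f\|,\qquad\big|\sigma(f)^2-\|f\|^2\big|\le3\eta\|f\|^2\qquad(f\perp1).\tag{A.5}$$

Let $W\subset U$ be a subspace of dimension $m$. Apply Lemma A.4 to an orthonormal basis of $W$ divided by $\sqrt m$. This gives
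$$P\big(|f|\le8\sqrt{mL}\,\|f\|\text{ for all }f\in W\big)\ge1-9\varepsilon.\tag{A.6}$$

**LEMMA A.7.** *Let $L^3\le K\le1/\varepsilon$ and $r=\lceil2L/\log K\rceil$. Let finitely many $f_j\in U$ be orthogonal to 1. Suppose that the operator $\sum_jf_j\otimes f_j$ has trace $a\le1/4$ and norm at most $1/K$. Then*
$$P\Big(\sum_jf_j^2\ge40r\Big)\le C\varepsilon.$$

**PROOF.** Put $f=\sum Z_jf_j$, and take $\varphi$ and $h$ from Lemma A.6. The function $m\mapsto E\varphi(m+sZ)$ is even, with second derivative at most $Cr^2\le CL^2$. We evaluate $E\varphi(f(X))$ by conditioning on $X$, and then bound it by conditioning on the $Z_j$ and using (A.1). This gives
$$\frac15P\Big(\sum_jf_j^2\ge40r\Big)\le Eh\Big(\sum_jf_j^2\Big)=E\varphi(f(X))\le Eh(\sigma(f)^2)+CL^2E\mu(f)^2+3\varepsilon.$$
By (A.5), the middle term on the right is at most $CL^2\eta^2\le\varepsilon$.

Let $\lambda=(\lambda_i)$ be the eigenvalues of the operator. Then $\|f\|^2$ has the law of $\sum\lambda_iZ_i^2$. Lemma 1 of Laurent and Massart (2000) gives
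$$P\big(\big|\|f\|^2-a\big|>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x\big)\le2e^{-x}.$$
Take $x=L\le K^{1/3}$. Outside an event of probability $2\varepsilon$, (A.5) then gives
$$|\sigma(f)^2-a|\le3K^{-1/3}+3\eta\le K^{-1/4}\le1/8.$$
There $h(\sigma(f)^2)\le K^{-r/2}\le\varepsilon$. Since $h\le2$ everywhere, $Eh(\sigma(f)^2)\le5\varepsilon$. □

**LEMMA A.8.** *There is an event $\Omega$ such that*
$$|Ef^21_\Omega-S(f)^2|\le C\varepsilon(L\log L+\log n)\,S(f)^2\qquad\text{for all }f\in U.$$

**PROOF.** Let $\mathcal B$ be the unit ball of $U$.

*Step 1: a tail bound at all scales.* Let $f_j\in\mathcal B$ and $\sum t_j^{-2}\le1/(64L)$. Lemma A.4 applies to the functions $8\sqrt Lf_j/t_j$. So Lemma A.5 applies with $p=2$, $\tau=R$ and $\kappa=64L$. We obtain $\Omega_*$ with $P(\Omega_*^c)\le9\varepsilon$ and
$$P(\Omega_*,|f|>t)\le C\varepsilon L\,t^{-2}\qquad(f\in\mathcal B,\ t\ge R).\tag{A.7}$$

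*Step 2: a better bound at large scales.* Fix $K$ and $r$ as in Lemma A.7. We verify the hypothesis of Lemma A.5 with $p=2$, $\tau=K$ and $\kappa=640r$.

Given such $f_j$ and $t_j$, put $g_j=\sqrt\kappa f_j/(2t_j)$. The operator $\sum g_j\otimes g_j$ has trace at most $1/4$. Let $W$ be spanned by 1 and the eigenvectors with eigenvalue greater than $1/K$. Then $\dim W\le K$. Let $\Pi$ be the orthogonal projection onto $W$.

The functions $g_j-\Pi g_j$ satisfy the hypotheses of Lemma A.7. By that lemma and (A.6), outside an event of probability $C\varepsilon$ we have
$$\sum_j(g_j-\Pi g_j)^2<40r,\qquad |\Pi f_j|\le8\sqrt{KL}\le t_j/2\quad\text{for all }j.$$
The first inequality gives $|f_j-\Pi f_j|<t_j/2$. Hence $|f_j|<t_j$ for all $j$, as required.

Since $r\le3L/\log K$, Lemma A.5 gives $\Omega_K$ with $P(\Omega_K^c)\le C\varepsilon$ and
$$P(\Omega_K,|f|>t)\le C\varepsilon\,\frac{L}{\log K}\,t^{-2}\qquad(f\in\mathcal B,\ t\ge K).\tag{A.8}$$

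*Step 3: summing over scales.* Put $K_0=L^3$ and $K_{i+1}=K_i^2$. Let $I$ be the last index with $K_I\le1/\varepsilon$. Then $I+1\le C\log L$ and $\log K_I\ge L/2$.

Let $\Omega$ be the intersection of $\Omega_*$, the events $\Omega_{K_0},\dots,\Omega_{K_I}$, and the event in (A.6) for $W=U$. Then $P(\Omega^c)\le C\varepsilon\log L$. For $f\in\mathcal B$, use (A.7) on $[R,K_0]$, and use (A.8) on each $[K_i,K_{i+1}]$ and beyond $K_I$. Since $|f|\le8\sqrt{nL}$ on $\Omega$,
$$\int_R^\infty2t\,P(\Omega,|f|>t)\,dt\le C\varepsilon\Big(L\log K_0+\sum_{i<I}\frac L{\log K_i}\log\frac{K_{i+1}}{K_i}+\log\big(8\sqrt{nL}\big)\Big).$$
Each term of the sum equals $L$. So the right side is at most $C\varepsilon(L\log L+\log n)$. Now apply (A.3), noting that $S(f)\ge1/2$ when $\|f\|=1$. □

**PROOF OF THE UPPER BOUNDS IN THEOREMS 2.1 AND 2.2.** We first show that $\gamma:=\gamma(d+1)\le C\omega_k$.

Let $k=1$ and put $b=\lceil e^{L^2}\rceil$. If $d\le L$, use Lemma A.3. If $L<d<b$, use Lemma A.8 with $U=\mathcal A$. If $d\ge b$, adjoin the constants to any subspace of dimension at most $b$. Lemma A.8 then gives $\gamma(b)\le C\varepsilon L^2$, and Lemma A.2 gives
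$$\gamma\le2\gamma(b)\Big\lceil\frac{2\log(d+1)}{\log b}\Big\rceil\le C\varepsilon\log d.$$

Let $k\ge2$. Any $k$ elements of $\mathcal A$ are affine functions of $AX$ for some $A$ of rank $k$. Choose a normal law $N$ within $2\varepsilon$ of $F_A$. By Lemma A.1(i), $S(f)^2$ is within a factor $1\pm C\varepsilon$ of the quadratic form $\int f^2\,dN$ for all affine functions $f$ of $AX$. Thus $\gamma(k)\le C\varepsilon$, and Lemma A.2 gives $\gamma\le C\omega_k$.

Now take $Q$ on $\mathcal A$ with $e^{-\gamma}S^2\le Q\le e^\gamma S^2$. Completing the square, we have
$$Q(u'x+t)=u'\Sigma u+\lambda(u'\theta+t)^2,\qquad S(u'x+t)^2=\sigma_u^2+(\mu_u+t)^2,$$
where $\Sigma$ is positive definite and $\lambda=Q(1)\ge e^{-\gamma}$. Minimizing over $t$ gives
$$|\log(\sigma_u^2/u'\Sigma u)|\le\gamma.$$
At $t=-\mu_u\pm\sigma_u$, both values of $S^2$ equal $2\sigma_u^2$. The two values of $Q$ differ by $4\lambda\sigma_u(u'\theta-\mu_u)$. Hence
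$$|u'\theta-\mu_u|\le\tfrac12(e^{2\gamma}-1)\sigma_u.$$

This proves Theorem 2.2(i). Lemma A.1(iii) gives $B(F)\le C\omega_k$. If $\gamma\le1$, Lemma A.1(ii) gives $\rho(F,N(\theta,\Sigma))\le\varepsilon+C\gamma\le C\omega_k$. Otherwise use $D(F)\le1$. □

**LEMMA A.9.** *Suppose that $\mu_u=0$ for all $u$, and let $m\le d$. Let $s$ range over the vectors $m^{-1/2}\sum_{j\le m}\pm e_j$. Then*
$$2B(F)\ge\log\frac{\min_{j\le m}O(e_j,F)}{\max_sO(s,F)}.$$

**PROOF.** The function $O(\cdot,F)$ is homogeneous. Suppose that the depths of $F$ and $N(\theta,\Sigma)$ agree within a factor $e^\beta$. Passing to infinity along rays shows that $O(x,F)$ and $(x'\Sigma^{-1}x)^{1/2}$ agree within the same factor. The form $x'\Sigma^{-1}x$ has the same average over the $e_j$ as over the vectors $s$. □

**PROOF OF EXAMPLE 2.1.** Let $g$ be the difference between the densities of $X_1$ and $N(0,2)$. Its Fourier transform is $\hat g(t)=e^{-|t|^\alpha}-e^{-t^2}$. Differentiation in $\alpha\in[3/2,2]$ gives $\|\hat g\|_2+\|\hat g'\|_2\le C\delta$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|g\|_1\le C\delta$. Since $u'X$ has the law of $\|u\|_\alpha X_1$, the same bound holds for every projection.

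The outlyingness is a multiple of the dual norm $\|x\|_{\alpha/(\alpha-1)}$. Lemma A.9 with $m=d$ gives
$$2B(F)\ge(1/\alpha-1/2)\log d\ge(\delta/4)\log d.\qquad\square$$

**PROOF OF EXAMPLE 2.2.** Put $J=\lfloor L/8\rfloor$, so that $\delta=\varepsilon J$. Let $\Gamma=N(0,I_m)$ and $N_v=N(0,v)$. In this proof, $O(\cdot)$ denotes a signed measure with the stated bound on its total variation.

Define radial polynomials $p_l$ by
$$(1-z)^{(m-1)/2}e^{z|x|^2/2}=\sum_{l\ge0}p_l(x)z^l.$$
For real $|z|<1$, the left side times $\Gamma$ equals $(1-z)^{-1/2}N(0,I_m/(1-z))$. Each of its unit projections has density $e^{zt^2/2}$ with respect to $N_1$. So each unit projection of $p_l\Gamma$ has density $(t^2/2)^l/l!$ with respect to $N_1$, and has mass $c_l$. Cauchy's estimate on $|z|=1/4$ gives
$$\|p_l\|_{L^2(\Gamma)}\le4^l(5/4)^{m/2}2^{m/4}\le4^le^{m/2}.$$

For $T>0$ put $z=T/(1+T)$ and
$$q_T=\sqrt{1-z}\sum_{l\le J}z^lp_l.$$
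Each unit projection of $q_T\Gamma$ is $N_{1+T}-E_T$, where $E_T$ is a positive measure. Its mass is $\sqrt{1-z}\sum_{l>J}c_lz^l\le z^{J+1}$. Since $dT/T^2=dz/z^2$, the measure $\int_0^\infty E_T\,T^{-2}dT$ has mass at most $1/J$.

Now define the signed measure
$$\nu=\int_{1/J}^\infty\Big\{\sum_{j=1}^m\big(N(0,I_m+Te_je_j')-\Gamma\big)-(q_T-1)\Gamma\Big\}\frac{dT}{T^2}.$$
Project on a unit vector $u$ and substitute $Tu_j^2\mapsto T$ in the $j$th term. Since $\sum u_j^2=1$, we obtain
$$\nu_u=\sum_ju_j^2\int_{u_j^2/J}^{1/J}(N_{1+T}-N_1)\frac{dT}{T^2}+O(1/J).$$
For $T\le1$ we have $N_{1+T}=N_1+T\dot N+O(T^2)$, where $\dot N$ is the derivative of $N_v$ at $v=1$. Hence $\nu_u=H(u)\dot N+O(1/J)$. As $\delta^2H(u)^2\le\varepsilon$, it follows that
$$(\Gamma+\delta\nu)_u=N_{1+\delta H(u)}+O(\varepsilon).\tag{A.9}$$

It remains to restore positivity. The measure $\Gamma+\delta\nu$ is a positive measure plus $(1-\delta g)\Gamma$, where
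$$g=(m-1)J+\int_{1/J}^\infty q_T\,\frac{dT}{T^2},\qquad\|g\|_{L^2(\Gamma)}\le mJ+2J4^Je^{m/2}\le CL\,e^{0.3L}.$$
Since $(y-1)_+\le y^2$,
$$\int(\delta g-1)_+\,d\Gamma\le C\varepsilon^2L^4e^{0.6L}\le\varepsilon.$$
Thus $\Gamma+\delta\nu+(\delta g-1)_+\Gamma$ is positive and centrally symmetric. By (A.9) its mass differs from 1 by at most $C\varepsilon$. Its normalization is the required $F$. □

**PROOF OF THE LOWER BOUNDS IN THEOREMS 2.1 AND 2.2.** By Lemma A.1(iv), it suffices to find $F$ with $D_k(F)\le\varepsilon$ and $B(F)\ge c\omega_k$.

First take Example 2.1. Lewis (1978) proved that every $k$-dimensional subspace of $\ell_\alpha$ carries a Euclidean norm $\|\cdot\|$ with $\|v\|\le\|v\|_\alpha\le k^{1/\alpha-1/2}\|v\|$. With Lemma A.1(ii), this gives $D_k(F)\le C\delta\log(2k)$. Choose $\delta=c\varepsilon/\log(2k)$. Then $D_k(F)\le\varepsilon$ and
$$B(F)\ge c\varepsilon\log d/\log(2k).$$
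This settles $k\ge2$ and gives the first term of $\omega_1$.

For the second term, take Example 2.2 with $m=\min\{d,\lfloor L/4\rfloor\}$, and append $d-m$ independent standard normal coordinates. For a unit vector $u\in\mathbb R^m$ and $v\in\mathbb R^{d-m}$, the projection on $(u,v)$ is within $C\varepsilon$ of $N(0,1+\delta H(u)+|v|^2)$ in total variation. Projections on $(0,v)$ are normal. By Lemma A.1(i), for $e_j$ and $s$ as in Lemma A.9,
$$O(e_j,F)\ge1-C\varepsilon,\qquad O(s,F)\le(1+C\varepsilon)\sup_{|u|=1}\frac{u's}{\sqrt{1+\delta H(u)}}.$$

Suppose that $u's>0.99$. Then $|u-s|^2<0.02$, so at least $0.68m$ coordinates satisfy $|u_j-s_j|\le1/(4\sqrt m)$. For these coordinates,
$$u_j^2\ge\frac9{16m},\qquad\log\frac1{u_j^2}\ge\log\frac{16m}{25}\ge\frac13\log m.$$
Hence $H(u)\ge\frac18\log m$. Since $\delta\log m$ is small, the supremum above is at most $(1+\frac18\delta\log m)^{-1/2}$. Lemma A.9 gives
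$$B(F)\ge c\delta\log m-C\varepsilon\ge c\varepsilon L\log\min\{d,L\}.$$
Running the construction with $\varepsilon/C$ in place of $\varepsilon$ completes the proof. □

**PROOF OF THEOREM 3.1.** *Upper bound.* We return to the setting for the upper bounds. We apply Lemma A.5 with $\mathcal B=\{S\le1\}$, $p=3/2$, $\tau=R$ and $\kappa=(128L)^{3/4}$.

Given $f_j$ and $t_j$ as in that lemma, put
$$w_j=\kappa t_j^{-3/2},\qquad g_j=w_j^{2/3}f_j/\sqrt2.$$
Since $\sum w_j\le1$, Kraft's inequality provides a binary tree with leaves at depths $l_j=\lceil\log_2(1/w_j)\rceil$. By Lemma A.3, condition (A.4) holds with $b=2$ and $e^\beta\le2^{1/3}$. Lemma A.2(i) gives
$$E\,S\Big(\sum_jZ_jg_j\Big)^2\le\frac12\sum_j2^{l_j/3}w_j^{4/3}\le\sum_jw_j\le1.$$
If $|f_j|>t_j$, then $g_j^2>64L$. So Lemma A.4 verifies the hypothesis of Lemma A.5. We obtain $\Omega$ with $P(\Omega^c)\le9\varepsilon$ and
$$P(\Omega,|f|>t)\le C\varepsilon L^{3/4}t^{-3/2}\qquad(S(f)\le1,\ t\ge R).$$

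In particular, $\theta=E(X\mid\Omega)$ exists. Take $f=(u'x-\mu_u)/\sigma_u$, and apply (A.1) to the identity function clipped at $\pm R$. Then
$$|Ef1_\Omega|\le2R\varepsilon+R\,P(\Omega^c)+\int_R^\infty P(\Omega,|f|>t)\,dt\le C\varepsilon\sqrt L.$$
Hence $O(\theta,F)\le C\varepsilon\sqrt L$.

*Lower bound.* It suffices to take $d=2$, since independent normal coordinates can be appended. Put $J=\lfloor L/8\rfloor$, $\delta=\varepsilon\sqrt J$, $\Gamma=N(0,I_2)$ and $u_\vartheta=(\cos\vartheta,\sin\vartheta)'$. In terms of the probabilists' Hermite polynomials,
$$\frac{t^{2J+1}}{(2J+1)!!}-t=\sum_{l=1}^Ja_l\,\mathrm{He}_{2l+1}(t),\qquad a_l=\binom Jl\frac{2^l\,l!}{(2l+1)!}.$$
For odd $n\ge3$ put
$$\lambda_n=\frac1{2\pi}\int_0^{2\pi}\cos3\psi\,\cos^n\psi\,d\psi=2^{-n}\binom n{(n-3)/2},$$
$$g_n(x)=\frac1{2\pi\lambda_n}\int_0^{2\pi}\cos3\psi\;\mathrm{He}_n(u_\psi'x)\,d\psi.$$

Under $\Gamma$, the conditional mean of $\mathrm{He}_n(u_\psi'x)$ given $u_\vartheta'x=t$ is $\cos^n(\psi-\vartheta)\,\mathrm{He}_n(t)$. So the conditional mean of $g_n$ is $\cos3\vartheta\,\mathrm{He}_n(t)$. Also $\|g_n\|_{L^2(\Gamma)}\le2^n\sqrt{n!}$. Put $g=\sum_{l=1}^Ja_lg_{2l+1}$. Since $2^ll!\le\sqrt{(2l+1)!}$,
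$$\|g\|_{L^2(\Gamma)}\le2\sum_l\binom Jl4^l\le2\cdot5^J.$$
The negative part of $(1-\delta g)\Gamma$ therefore has mass at most $4\delta^225^J\le\varepsilon$. Let $F$ be its normalized positive part.

The projection of $(1-\delta g)\Gamma$ on $u_\vartheta$ has density
$$1+\delta\cos3\vartheta\,\Big(t-\frac{t^{2J+1}}{(2J+1)!!}\Big)$$
with respect to $N(0,1)$. We have $E|Z|^{2J+1}/(2J+1)!!\le C/\sqrt J$ and $\delta^2\le\varepsilon$. Hence $F_{u_\vartheta}$ is within $C\varepsilon$ of $N(\delta\cos3\vartheta,1)$ in total variation.

The three directions with $\vartheta=0,2\pi/3,4\pi/3$ sum to zero, so any point $x$ has $u_\vartheta'x\le0$ for one of them. In each of these directions the median is at least $\delta-C\varepsilon$ and the scale is at most 2. Thus $O(x,F)\ge c\varepsilon\sqrt L$ for all $x$. Finally, replace $\varepsilon$ by $\varepsilon/C$. □

**PROOF OF THEOREM 3.2.** For (i), put $\chi=\varepsilon\sqrt L+\zeta+\eta$. On $\mathcal E$ we have $\rho(G,F)\le\zeta+\eta$. Apply Lemma A.1(i) to $F_u$ and $G_u$ with the same normal law. This gives
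$$|\mu(G_u)-\mu(F_u)|\le C\chi\,\sigma(F_u),\qquad\tfrac12\le\sigma(G_u)/\sigma(F_u)\le2.$$
By Theorem 3.1,
$$O(PM(G),G)\le O(PM(F),G)\le C\chi.$$
So both $u'PM(G)$ and $u'PM(F)$ are within $C\chi\,\sigma(F_u)$ of $\mu(F_u)$.

For (ii), note that $|D_1(\hat F_n)-D_1(F)|\le\zeta$ on $\mathcal E$. A nonsingular normal $F$ is therefore accepted. Conversely, acceptance implies $D_1(F)\le2\zeta$, and Theorem 2.1 applies. □
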